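\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\by}{\mathbf{y}}

\title{Logarithmically Many Coupled STIT Trees Are Necessary\\ and Sufficient under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partition-based kernel estimators withstand covariate shift by pooling the cells of several random partitions. The existing guarantee, for independent partitions, asks for an ensemble size linear in the severity $\gamma$ of the shift. We ask how small the ensemble can be if the partitions may depend on one another arbitrarily while each keeps exactly its Mondrian or STIT law. For every STIT tessellation in dimension $d\ge2$, the answer is of order $\log\gamma$. Suitably coupled, $M\ge d$ Mondrian trees attain the minimax rate when $\gamma<d\,(d/(d-1))^{M-d}$. Above this threshold no coupling does, and we find the best rate up to logarithms. In the plane the threshold is $2^{M-1}$ for the Mondrian and $2\cdot3^{M-2}$ for the isotropic STIT tessellation.
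\end{abstract}

\section{Introduction}

Under covariate shift, training features follow a source distribution $\nu$, while the test point follows a target distribution $\mu$. The severity of the shift can be measured by how little source mass lies near a typical test point \cite{KM,PMW,GK}. If $\E_{X\sim\mu}[1/\nu(B(X,s))]\lesssim s^{-\gamma}$, then $\gamma$ is called an integrated transfer exponent. Over such pairs, the minimax rate for $\beta$-H\"older regression is $n^{-2\beta/(2\beta+\gamma)}$ \cite{PMW}.

Clemens-Sewall and O'Reilly \cite{CO} recently studied the estimator that averages the labels in the cells containing the test point, across $M$ STIT tessellations. A single cell may end just short of the source data, and the ensemble protects against this. For a uniform target and a source density proportional to $x^\alpha$ on $[0,1]$, where $\gamma=\alpha$, they show that their discrepancy measure is infinite if $M\le\alpha$ and that the minimax rate holds if $M\ge\alpha+2$.

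Their discrepancy is defined for identically distributed partitions, and independence is added afterwards as a simplification. But independence determines the chance that all $M$ tessellations have a boundary within distance $r$ of the test point, which is of order $r^M$. It is natural to try to do better. \emph{How well can STIT tessellations avoid one another, if each must remain exactly a STIT tessellation?}

We show that the best exponent of $r$ is finite and exponential in $M$. It is also the critical severity for the estimator. In the plane, its values are as follows.
\begin{center}
\begin{tabular}{l|ccccc|c}
$M$ & 2&3&4&5&6& in general\\ \hline
independent tessellations &2&3&4&5&6&$M$\\
best coupling, Mondrian &2&4&8&16&32&$2^{M-1}$\\
best coupling, isotropic &2&6&18&54&162&$2\cdot3^{M-2}$
\end{tabular}
\end{center}
In particular, the distribution of cut directions affects the convergence rate.

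Here is the heuristic for the planar Mondrian. A cut made at time $1/\ell$ has length about $\ell$, so long cuts are only polynomially rare. Along an axis-parallel segment of length $L$, a Mondrian has about $Lr/\ell^2$ parallel cuts of length $\ell$ within distance $r$. When this number is large, their absence is so unlikely that no coupling can arrange it. A long cut of the first tree therefore forces a shorter one in the second, which forces one in the third, with $L/r$ replaced by its square root at each step. We prove that such chains occur, and that one coupling removes essentially all other coincidences, at all scales at once.

\subsection{Notation}

Throughout, $d\ge2$ and $M\ge d$ are fixed. The norm $|\cdot|$ is Euclidean and $B(x,r)$ is an open ball. Constants $c,c',c_0,\dots$ and those hidden by $\lesssim$ may depend on $d$, $M$ and the directional distribution, and in statistical statements on $\beta,\gamma,c_\gamma$. They never depend on a coupling or a window. We write $f\preceq g$ for $f\lesssim g\log^c(1/r)$, with $\log n$ in place of $\log(1/r)$ in statements about $n$. A probability is \emph{negligible} if it is $O(r^s)$ for every $s>0$.

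\subsection{Related Work on Ensembles and Couplings}

The estimator is the forest kernel estimator of Scornet \cite{Sc}, built on Mondrian \cite{RT} or STIT \cite{NW} tessellations. Minimax rates for the corresponding forests without shift appear in \cite{MGS,OT}. Bettinger, Portier and Saumard \cite{BPS} discuss the effect of small cells on deviation bounds for a Mondrian tree. The closest work is \cite{CO}, whose variance argument we reuse.

Couplings that preserve marginals are used to reduce the variance of random features \cite{Re}. Couplings that keep random walks apart were studied by Angel et al.\ \cite{AH} and by Benjamini and Kozma \cite{BK}. We know of no corresponding result for STIT tessellations. The heavy tails of STIT edge lengths are known \cite{TWN}. Our construction oversamples, deletes conflicts, and then thins back to the correct law. The last step is a continuum relative of the domination theorem of Liggett, Schonmann and Stacey \cite{LSS}, and rests on the familiar comparison of conditional intensities \cite{GKu,LO}. The term ``padding'' is borrowed from the theory of metric decompositions.

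\subsection{Background on STIT Tessellations}

Let $\phi$ be an even probability measure on the unit sphere that is not concentrated on a great subsphere. Give the hyperplanes $\{z:\langle z,u\rangle=s\}$ the measure $\Lambda$ induced by $\phi(du)\,ds$. Write $[K]$ for the set of hyperplanes meeting a convex set $K$, so that
\[c\diam K\le\Lambda[K]\le\diam K.\]
The STIT process in a convex window starts from a single cell. Independently of the others, each cell $C$ splits at rate $\Lambda[C]$ along a hyperplane $H$ drawn from the normalized restriction of $\Lambda$ to $[C]$. We call $C\cap H$ a \emph{cut}.

The restriction of this process to a convex subwindow is the STIT process of that subwindow. This defines a stationary tessellation $\cP_\lambda$ of $\R^d$ at each \emph{lifetime} $\lambda$, and $\cP_\lambda$ has the law of $\lambda^{-1}\cP_1$ \cite{NW}. For the Mondrian, $\phi$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$. In the isotropic case it is uniform on the sphere. We take cells to be closed. A fixed point $x$ is almost surely interior to a unique cell $Z_x$.

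\subsection{Organization}

Section~\ref{s:pad} states the two geometric theorems. Section~\ref{s:risk} bounds the risk, and Section~\ref{s:rates} derives the rates and ensemble sizes. The geometric proofs and two technical lemmas follow the conclusion.

\section{Padding Exponents of Coupled Ensembles}\label{s:pad}

\begin{definition}
A \emph{coupled ensemble} of lifetime $\lambda$ is a random tuple $(\cP^{(1)},\dots,\cP^{(M)})$ in which each entry has the law of $\cP_\lambda$. Let $Z_x^m$ be the cell of $x$ in $\cP^{(m)}$, and put
\[Z_x^{[M]}=\bigcup_{m=1}^M Z_x^m,\qquad R(x)=\max_{m\le M}\dist(x,\partial Z_x^m).\]
We call $R(x)$ the \emph{padding radius}. Thus $R(x)<r$ means that all $M$ tessellations cut $B(x,r)$.
\end{definition}

\begin{definition}\label{d:a}
A number $a\ge0$ is a \emph{directional exponent} of $\phi$ if there are $c>0$ and a Borel set $U$ with $\phi(U)>0$ such that $\phi(B(u,\varepsilon))\ge c\varepsilon^a$ for all $u\in U$ and $0<\varepsilon\le1$.
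\end{definition}

If $\phi$ has an atom, as for the Mondrian, then $0$ is a directional exponent. The value $d-1$ is always one. Indeed, by the Besicovitch differentiation theorem, the derivative of surface measure with respect to $\phi$ is finite $\phi$-almost everywhere. Define
\[\Gamma_a=d\left(\frac{d+a}{d-1}\right)^{M-d}.\]

\begin{theorem}\label{t:up}
Let $\Gamma=\Gamma_1$ if $d=2$ and $\phi$ is uniform, and let $\Gamma=\Gamma_0$ otherwise. There is a coupled ensemble of lifetime $1$ such that
\[\sup_{x\in\R^d}\Prob[R(x)<r]\preceq r^{\Gamma}\qquad\text{for all }0<r\le\tfrac12.\]
\end{theorem}

\begin{theorem}\label{t:low}
Let $a$ be a directional exponent of $\phi$. There is $r_0>0$ such that, for every $0<r\le r_0$ and every coupled ensemble of lifetime $1$, some deterministic points $x,x'$ satisfy
\[|x|\le r^{1/2-\Gamma_a/d},\qquad |x-x'|<r,\qquad \Prob\big[x'\notin Z_x^{[M]}\big]\succeq r^{\Gamma_a}.\]
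In particular, $\Prob[R(x)<r]\succeq r^{\Gamma_a}$.
\end{theorem}

The proofs are in Sections~\ref{s:up} and~\ref{s:low}. The two bounds match up to logarithms whenever $\phi$ has an atom, and for the planar isotropic tessellation.

\begin{remark}
The law of $Z_x$ determines the risk of an independent ensemble, but it does not determine these exponents. The axis-parallel Poisson hyperplane tessellation has the same $Z_x$ as the Mondrian \cite{OT}. Take $d+1$ copies at double intensity in a bounded window. In each coordinate, use Lemma~\ref{l:thin} to thin each copy to the correct intensity, so that parallel hyperplanes of different copies are more than $2c$ apart. A ball of radius $c$ is then cut by at most $d$ copies, so $R\ge c$. The same argument applies to the Mondrian on the line. The obstruction in Theorem~\ref{t:low} thus appears only when $d\ge2$.
\end{remark}

\section{Risk Bounds for Coupled Kernel Estimators}\label{s:risk}

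Fix $\gamma>0$, $c_\gamma\ge2$ and $\beta\in(0,1]$.

\begin{hypothesis}[Severity]\label{h:shift}
The sets $\supp\mu\subseteq\supp\nu$ lie in the closed unit ball, and $\E_{X\sim\mu}[1/\nu(B(X,s))]\le c_\gamma s^{-\gamma}$ for $0<s\le1$.
\end{hypothesis}

\begin{hypothesis}[Regression Model]\label{h:reg}
The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d., with $X_i\sim\nu$, $\E[Y_i\mid X_i]=f^*(X_i)$ and $\operatorname{Var}(Y_i\mid X_i)\le1$. Also $|f^*|\le1$ and $|f^*(x)-f^*(x')|\le|x-x'|^\beta$. The data, the test point $X\sim\mu$ and the ensemble are independent.
\end{hypothesis}

The kernel estimator is
\[\hat f(x)=\frac{\sum_i w_i(x)Y_i}{\sum_i w_i(x)},\qquad w_i(x)=\sum_{m=1}^M\mathbf 1_{X_i\in Z_x^m},\]
with $0/0=0$. The next bound follows the argument of \cite[Theorem 1]{CO}. We include it to show that independence of the partitions is not needed.

\begin{lemma}\label{l:risk}
Under Hypothesis~\ref{h:reg}, every coupled ensemble of lifetime $\lambda$ satisfies
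\[\E\big[(\hat f(X)-f^*(X))^2\big]\lesssim\lambda^{-2\beta}+\E\left[1\wedge\frac1{n\,\nu(Z_X^{[M]})}\right].\]
\end{lemma}

\begin{proof}
Condition on everything but the labels, and let $N$ count the features in $Z_X^{[M]}$. If $N=0$, the error is at most $1$. Otherwise the squared bias is at most $\sum_m\diam(Z_X^m)^{2\beta}$, and the variance is at most $\sum w_i^2/(\sum w_i)^2\le M/N$. The bias bound has expectation $O(\lambda^{-2\beta})$ by Lemma~\ref{l:cells}. The remaining terms are at most $2M/(N+1)$. Given $X$ and the ensemble, $N$ is binomial with parameter $p=\nu(Z_X^{[M]})$, and $\E[1/(N+1)]\le1\wedge(np)^{-1}$.
\end{proof}

The following proposition controls the integrated $\cP^M_\lambda$-transfer discrepancy of \cite{CO}. The coupling does not depend on $\nu$, $\mu$ or $\gamma$.

\begin{proposition}\label{p:disc}
Assume Hypothesis~\ref{h:shift}, and rescale the ensemble of Theorem~\ref{t:up} to lifetime $\lambda\ge1$. If $\gamma<\Gamma$, then $\E[1/\nu(Z_X^{[M]})]\lesssim\lambda^\gamma$.
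\end{proposition}

\begin{proof}
Put $q_{-1}=1$ and $q_j=\sup_x\Prob[\lambda R(x)<2^{-j}]\lesssim(j+1)^c2^{-j\Gamma}$ for $j\ge0$. The set $Z_X^{[M]}$ contains $B(X,R(X))$. Conditioning on $X$ and splitting dyadically gives
\begin{equation}\label{e:dyadic}
\E\left[\frac{\mathbf 1_{\lambda R(X)\ge2^{-J}}}{\nu(Z_X^{[M]})}\right]\le c_\gamma\sum_{j=0}^Jq_{j-1}(2^j\lambda)^\gamma
\end{equation}
for every $\gamma$ and $J$. When $\gamma<\Gamma$, the series converges as $J\to\infty$.
\end{proof}

\section{Convergence Rates and Ensemble Sizes}\label{s:rates}

Define
\[\mathcal R_n=\inf\,\sup\,\E\big[(\hat f(X)-f^*(X))^2\big].\]
The infimum is over all lifetimes and coupled ensembles of size $M$, and the supremum is over all problems satisfying Hypotheses~\ref{h:shift} and~\ref{h:reg}.

No estimator improves on $n^{-2\beta/(2\beta+\gamma)}$ over this class (compare \cite{PMW}). To see this, take $\mu=\delta_0$, standard Gaussian noise, and let $\nu$ be the law of $Te_1$, with $T^\gamma$ uniform on $[0,1]$. For $h=n^{-1/(2\beta+\gamma)}$, the regression functions $0$ and $(h-|x|)_+^\beta$ give Kullback--Leibler divergence at most $1/2$, so Le Cam's two-point bound applies.

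\begin{theorem}\label{t:rate}
Let $\Gamma$ be as in Theorem~\ref{t:up}, let $a$ be a directional exponent of $\phi$, and put
\[\psi_n(\kappa)=n^{-\frac{2\beta\kappa}{\gamma(2\beta+\kappa)}}.\]
\begin{enumerate}
\item[(i)] If $\gamma<\Gamma$, then $\mathcal R_n\asymp\psi_n(\gamma)=n^{-2\beta/(2\beta+\gamma)}$.
\item[(ii)] If $\gamma\ge\Gamma$, then $\mathcal R_n\preceq\psi_n(\Gamma)$.
\item[(iii)] If $\gamma\ge\Gamma_a$, then $\mathcal R_n\succeq\psi_n(\Gamma_a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa$ equal $\gamma$, $\Gamma$ and $\Gamma_a$ in the three cases, and let $n$ be large. Set
\[\lambda_n=n^{\frac{\kappa}{\gamma(2\beta+\kappa)}},\qquad\rho=\lambda_nn^{-1/\gamma},\qquad\text{so that}\quad\lambda_n^{-2\beta}=\rho^\kappa=\psi_n(\kappa).\]
The upper bound in (i) follows from Lemma~\ref{l:risk} and Proposition~\ref{p:disc} with $\lambda=\lambda_n$. For (ii), take $2^{-J}\asymp\rho$ in \eqref{e:dyadic}. The last term in Lemma~\ref{l:risk} is then at most
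\[q_J+c_\gamma\rho^\gamma\sum_{j=0}^Jq_{j-1}2^{j\gamma}\preceq\rho^\Gamma.\]

For (iii), fix a coupled ensemble of lifetime $\lambda$. Suppose first that $\lambda<\lambda_n$. Take $h=1/\lambda_n$, $\mu=\delta_0$, $\nu=\frac12(\delta_0+\delta_{he_1})$, $f^*(x)=|x|^\beta$, and no noise. With probability at least $1/(2e)$, we have $he_1\in Z_0^1$ and at least half of the features equal $he_1$. Then $\hat f(0)\ge h^\beta/(M+1)$, so the risk is $\gtrsim\psi_n(\kappa)$.

Suppose instead that $\lambda\ge\lambda_n$. Dilate the ensemble to lifetime $1$, apply Theorem~\ref{t:low} with $r=\rho/2$, and scale back. This gives points with
\[|x|\lesssim\rho^{1/2}\lambda_n^{2\beta/d-1},\qquad|x-x'|<\tfrac12n^{-1/\gamma},\qquad\Prob[x'\notin Z_x^{[M]}]\succeq\rho^\kappa.\]
As $2\beta\le d$, we have $|x|\le1/2$ for large $n$. Let $v$ be the unit vector along $x'-x$. Take $\mu=\delta_x$, and let $\nu$ be the law of $x+\frac12T\mathbf 1_{T\ge n^{-1/\gamma}}\,v$, with $T$ as above. Then $\nu(B(x,s))\ge s^\gamma$ for $s\le1$, so Hypothesis~\ref{h:shift} holds. Let the labels be independent random signs, so $f^*=0$.

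With probability $(1-1/n)^{n-1}\ge1/e$, exactly one feature equals $x$. The others lie on the ray beyond $x'$. If also $x'\notin Z_x^{[M]}$, convexity gives them all weight zero, and $|\hat f(x)|=1$. Hence the risk is $\succeq\rho^\kappa$.
\end{proof}

The lower bound does not use the value assigned to $\hat f$ when all cells are empty. Since $\kappa/(2\beta+\kappa)$ is increasing, the rate in (iii) is polynomially slower than minimax when $\gamma>\Gamma_a$. Solving for $M$ answers the question of ensemble size.

\begin{corollary}
Let $\gamma>d$ and define
\[m_a=d+\frac{\log(\gamma/d)}{\log\frac{d+a}{d-1}}.\]
Some coupling attains the minimax rate if $M>m_0$. None does if $M<m_a$ for a directional exponent $a$. The required size is therefore of order $\log\gamma$ as $\gamma\to\infty$, for every $\phi$. The threshold is exactly $m_0$ if $\phi$ has an atom. For the planar isotropic tessellation it is exactly $m_1=2+\log_3(\gamma/2)$.
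\end{corollary}

Ensembles of fewer than $d$ trees also fail when $\gamma>d$. Removing trees preserves the conclusion of Theorem~\ref{t:low}, so the proof of (iii) applies to them with $\kappa=d$.

\section{Conclusion}

In dimension at least two, more severe shifts require more STIT trees however the trees are coupled, but the necessary growth is only logarithmic. We found the threshold for the Mondrian in every such dimension and for the isotropic model in the plane.

Several points remain open. We have not determined the isotropic threshold for $d\ge3$, or whether logarithmic losses occur at the threshold. The statistical lower bound is a worst-case statement, and its hard source--target pair is singular and may depend on the coupling and on $n$. Finally, our construction proves that a good coupling exists but does not give an efficient sampler.

\section{Proof of Theorem~\ref{t:up}}\label{s:up}

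Fix an integer $N$ and the window $W=[-N-1,N+1]^d$. We construct a coupling for which the bound holds at all $x\in[-N,N]^d$ and all $r=2^{-k}$ with $2\le k\le N$, with constants independent of $N$.

This suffices. Extend each tessellation to $\R^d$ by its conditional law, and identify it with the union of its cell boundaries. The space of closed sets is compact and metrizable in the Fell topology, so the joint laws have a subsequential weak limit as $N\to\infty$. The limit has the correct marginals. The event that all $M$ sets meet $B(x,r)$ is open, so the bound passes to the limit. Monotonicity handles non-dyadic $r$.

\subsection{Generating a Tessellation from Candidate Cuts}

For $t\in(0,1]$, let $\ell(t)\in\{1,2,4,\dots\}$ be defined by $1/(2\ell(t))<t\le1/\ell(t)$. A \emph{candidate} is a quadruple $y=(t,H,Q,w)$. Here $H\in[W]$, the set $Q$ is a half-open cube of the grid $\ell(t)\mathbb Z^d$ that meets $W$, and $w$ is a positive integer. The \emph{size} of $y$ is $\ell(y)=\ell(t)$. Let $\pi$ be the product of $dt$, $\Lambda(dH)$ and counting measure on $(Q,w)$.

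A Poisson process of intensity $\pi$ generates a tessellation as follows. Just before time $t$, assign each cell to the cube of side $\ell(t)$ that contains its centroid. Order the cells assigned to each cube lexicographically by centroid. The candidate $(t,H,Q,w)$ splits the $w$th cell of $Q$ along $H$, if that cell exists and meets $H$. The addresses $(Q,w)$ are distinct and determined by the past. Each cell $C$ is therefore split with intensity $\mathbf 1_{H\in[C]}\,dt\,\Lambda(dH)$, and the result is the STIT process in $W$.

At scale $k$, write $r=2^{-k}$ and $b=k^2$. Let $\cX_k$ consist of the candidates with $\ell(y)\le2^b$ and $w\le b$. These sets increase with $k$, and $\pi(\cX_N)<\infty$. With $z_Q$ the center of $Q$, the \emph{plate} of $y\in\cX_k$ at scale $k$ is
\[S(y)=\{z:|z-z_Q|\le b\,\ell(y),\ \dist(z,H)\le r\}.\]

\begin{lemma}\label{l:plate}
Fix $x\in[-N,N]^d$. Outside an event of negligible probability, if the tessellation cuts $B(x,r)$, then its Poisson process contains some $y\in\cX_k$ with $x\in S(y)$.
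\end{lemma}

\begin{proof}
Let $y=(t,H,Q,w)$ produce the first cut meeting the ball. It splits the cell of $x$, and $\dist(x,H)<r$. The probability that $\ell(y)>2^b$ is at most $2r2^{-b}$. By Lemma~\ref{l:cells}, except with negligible probability the following hold for each size $\ell\le2^b$. The cell of $x$ at time $1/(2\ell)$ has diameter at most $b\ell/2$. Each of the $O(b^d)$ cubes of side $\ell$ centered within $b\ell$ of $x$ meets at most $b$ cells at time $1/\ell$. For large $k$, the first property gives $|x-z_Q|\le b\,\ell(y)$, and the second then gives $w\le b$.
\end{proof}

We need two counts. For a point $z$ and a size $\ell$,
\begin{equation}\label{e:point}
\pi\{y\in\cX_k:\ell(y)=\ell,\ \dist(z,S(y))\le r\}\preceq r/\ell.
\end{equation}
Indeed, the time interval has length $1/(2\ell)$, there are $O(b^{d+1})$ possible addresses, and the hyperplanes have measure at most $4r$.

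Call $y'\in\cX_k$ an \emph{elder} of $y\in\cX_k$ if $\ell(y')\ge\ell(y)$ and their plates meet. For an elder, the hyperplanes have measure $O(b\,\ell(y))$, so the same count gives
\begin{equation}\label{e:elder}
\pi\{\text{elders of }y\}\lesssim\sum_{\ell'\ge\ell(y)}b^{d+2}\,\ell(y)/\ell'\lesssim b^{d+2}.
\end{equation}

\subsection{Avoiding Thin Sets of Tuples}

Let $A=A(d,M)$ be a large constant. For $2\le j\le M$, call a measurable symmetric set $F\subseteq\cX_k^j$ \emph{thin} if the plates of each tuple in $F$ have a common point, and
\[\pi\{y:(y,\by)\in F\}\le k^{-A}\qquad\text{for every }\by\in\cX_k^{j-1}.\]

\begin{lemma}\label{l:avoid}
Let $F_{k,j}\subseteq\cX_k^j$ be thin for $2\le k\le N$ and $2\le j\le M$. Let $\hat\Pi_1,\dots,\hat\Pi_M$ be independent Poisson processes on $\cX_N$ of intensity $2\pi$. There are subprocesses $\Pi_m\subseteq\hat\Pi_m$, each Poisson of intensity $\pi$, with the following property. For every $x$, $k$ and $j$, the probability is negligible that some tuple of $F_{k,j}$ has its entries in distinct processes $\Pi_m$ and has $x$ in all of its plates.
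\end{lemma}

\begin{proof}
Split each $\hat\Pi_m$ into \emph{layers} according to size. Order all layers by decreasing size, breaking ties by $m$. Say that $y\in\cX_k$ is \emph{$k$-crowded} in a configuration if more than $b^{d+3}$ other points of that configuration are elders of $y$ at scale $k$.

Fix $m$. List the layers of the other $M-1$ processes in order as $\eta_1,\dots,\eta_I$, and let $\ell_i$ be the size of $\eta_i$. Write $\eta_{<i}$ for the layers preceding $\eta_i$ in this list. Given $\eta_{<i}$, let $G_i$ be the set of pairs $(y,y')$ with $\ell(y)\le\ell(y')=\ell_i$ such that, for some $k$ and $j$,
\begin{itemize}
\item there are $y_1,\dots,y_{j-2}\in\eta_{<i}$ with $(y,y',y_1,\dots,y_{j-2})\in F_{k,j}$, and
\item neither $y$ nor $y'$ is $k$-crowded in $\eta_{<i}$.
\end{itemize}
The points $y_1,\dots,y_{j-2}$ are elders of both $y$ and $y'$. So once $k$ and either member of the pair are fixed, there are at most $Mb^{(d+3)M}$ choices of $(j,y_1,\dots,y_{j-2})$. By thinness, every section of $G_i$, in either coordinate, has $\pi$-measure at most
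\[\varepsilon_i=\sum_{k\ge2:\ 2^{k^2}\ge\ell_i}Mk^{2(d+3)M-A}.\]
These numbers are deterministic. Each $k$ contributes to at most $M(k^2+1)$ of them, so $\sum_i\varepsilon_i\le1/12$ for large $A$.

We thin $\hat\Pi_m$ against the layers \emph{in reverse order}. Put $\xi_I=\hat\Pi_m$ and $s_I=2$. Suppose that $\xi_i$ is Poisson with intensity $s_i\pi$, where $s_i\le2$, and is independent of $(\eta_1,\dots,\eta_i)$. Conditionally on $\eta_{<i}$, apply Lemma~\ref{l:thin} to $\xi_i$, $\eta_i$ and $G_i$, with $\varepsilon=2\varepsilon_i$. We obtain $\xi_{i-1}\subseteq\xi_i$ with
\[(\xi_{i-1}\times\eta_i)\cap G_i=\varnothing.\]
Its conditional law is Poisson with intensity $s_{i-1}\pi$, where $s_{i-1}=(1-6\varepsilon_i)s_i$. This law does not depend on $\eta_{<i}$, so $\xi_{i-1}$ is independent of $\eta_{<i}$ and the induction continues. At the end $s_0\ge1$, and an independent thinning of $\xi_0$ gives $\Pi_m$. Do this for each $m$, always against the original layers.

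Now suppose that a tuple as in the statement survives. Sort its entries in layer order. Let $y\in\Pi_m$ be the last entry and $y'$ the one before it. In the list used to construct $\Pi_m$, we have $y'\in\eta_i$ for some $i$, and the remaining entries lie in $\eta_{<i}$. Since $(y,y')\notin G_i$, one of $y,y'$ is $k$-crowded in $\eta_{<i}$, hence in $\bigcup_m\hat\Pi_m$.

By the Mecke formula \cite[Chapter 4]{LP}, \eqref{e:point} and \eqref{e:elder}, the expected number of $k$-crowded points of this union whose plates contain $x$ is
\[\preceq\Prob\big[\operatorname{Poisson}(cb^{d+2})>b^{d+3}\big],\]
which is negligible.
\end{proof}

\subsection{Choosing the Thin Sets}

Fix $k$ and put $\delta=k^{-A}(b+1)^{-M}$, so $\delta\succeq1$. For each sequence $\sigma=(\ell_1,\dots,\ell_i)$ of sizes at most $2^b$, with $0\le i<M$, we define a symmetric set $E_\sigma\subseteq\cX_k^{M-i}$. Let $E_\varnothing$ consist of the $M$-tuples whose plates have a common point. Writing $\sigma\ell$ for $\sigma$ followed by $\ell$, set
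\[E_{\sigma\ell}=\big\{\by:\ \pi\{y:\ell(y)=\ell,\ (y,\by)\in E_\sigma\}>\delta\big\}.\]
By induction, the plates of every tuple in $E_\sigma$ have a common point.

For $|\sigma|\le M-2$, let $F_\sigma$ consist of the tuples in $E_\sigma$ such that deleting any one entry $y$ leaves a tuple outside $E_{\sigma\ell(y)}$. Given $\by$ and $\ell$, consider the candidates $y$ of size $\ell$ with $(y,\by)\in F_\sigma$. There are none if $\by\in E_{\sigma\ell}$, and otherwise they have measure at most $\delta$. There are $b+1$ sizes, so $F_{k,j}=\bigcup_{|\sigma|=M-j}F_\sigma$ is thin.

Apply Lemma~\ref{l:avoid} to these sets. Complete each $\Pi_m$ with an independent Poisson process outside $\cX_N$, and let it generate $\cP^{(m)}$. This is our coupling.

Suppose that $R(x)<r$ and that the negligible events of Lemmas~\ref{l:plate} and~\ref{l:avoid} do not occur. Then we can pick one candidate from each $\Pi_m$ whose plate contains $x$. This tuple lies in $E_\varnothing$, and none of its subtuples lies in any $F_\sigma$. We can therefore delete its entries one at a time while staying in the sets $E_\sigma$. Number them $y_1,\dots,y_M$ in order of deletion, with sizes $\ell_1,\dots,\ell_M$. Then
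\begin{equation}\label{e:chain}
x\in\bigcap_{i=1}^MS(y_i),\qquad(y_{i+1},\dots,y_M)\in E_{(\ell_1,\dots,\ell_i)}\quad\text{for }1\le i<M.
\end{equation}
The entries belong to distinct processes $\hat\Pi_m$, which are independent. Hence $\Prob[R(x)<r]$ is at most a negligible term plus $2^MM!$ times the $\pi^{\otimes M}$-measure of the tuples satisfying \eqref{e:chain}. There are $(b+1)^M\preceq1$ sequences of sizes, so it suffices to bound this measure for a fixed sequence. Put $p_i=r/\ell_i$, so that $p_i\le r$.

\subsection{The Bound for General Directions}

By \eqref{e:point}, the measure in question is $\preceq p_1\cdots p_M$. Suppose that some tuple satisfies \eqref{e:chain}, and fix $1\le i<M$. By the definition of $E_\sigma$, the tuples $(y_1',\dots,y_i')$ of sizes $\ell_1,\dots,\ell_i$ whose plates have a common point in $S(y_{i+1})$ have measure at least $\delta^i$. For each of them, the $r$-neighborhoods of these $i+1$ plates share a ball of radius $r$. The $r$-neighborhood of $S(y_{i+1})$ has volume $\preceq r\ell_{i+1}^{d-1}$. Integrating over it, and using Fubini's theorem and \eqref{e:point}, we get
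\[\delta^ir^d\preceq r\ell_{i+1}^{d-1}\,p_1\cdots p_i,\qquad\text{that is,}\qquad p_{i+1}^{d-1}\preceq p_1\cdots p_i.\]
Therefore $p_1\cdots p_{i+1}\preceq(p_1\cdots p_i)^{d/(d-1)}$. Starting from $p_1\cdots p_d\le r^d$ and iterating $M-d$ times gives $p_1\cdots p_M\preceq r^{\Gamma_0}$.

\subsection{The Planar Isotropic Bound}

Let $d=2$, let $\phi$ be uniform, and let $k$ be large. Write $K(\by)$ for the intersection of the plates of $\by$. We claim that
\begin{equation}\label{e:diam}
\by\in E_\sigma,\ |\sigma|=i\ge1\quad\Longrightarrow\quad\diam K(\by)\succeq r^{1-3^{i-1}}.
\end{equation}
Write $\Delta=\diam K(\by)$. If $i=1$ and $\Delta\le1$, the count behind \eqref{e:point} shows that the candidates whose plates meet $K(\by)$ have measure $\preceq\Delta+r$. This measure exceeds $\delta$, so $\Delta\succeq1$.

For the induction step, let $D\ge r$ be the lower bound \eqref{e:diam} for $E_\sigma$, and let $\by\in E_{\sigma\ell}$. We bound the measure of the candidates $y$ of size $\ell$ with $\diam(K(\by)\cap S(y))\ge D$. Such candidates exist, so $\Delta':=\Delta\wedge2b\ell\ge D$.

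The set $K(\by)$ lies in a rectangle with sides $\Delta$ and $2r$, which leaves $\preceq1+\Delta/\ell$ possible addresses. Two strips of width $2r$ that share a segment of length $D$ meet at an angle $O(r/D)$. For a fixed address and such a direction, the offset of the line ranges over an interval of length $O(r+\Delta'r/D)=O(\Delta'r/D)$. Consequently
\[\delta\preceq\frac1\ell\Big(1+\frac\Delta\ell\Big)\Delta'\,\frac{r^2}{D^2}\preceq\frac{\Delta r^2}{\ell D^2}\preceq\frac{\Delta r^2}{D^3}.\]
Thus $\Delta/r\succeq(D/r)^3$, which proves \eqref{e:diam}.

For a tuple satisfying \eqref{e:chain}, it follows that $p_{i+1}\preceq r^{3^{i-1}}$ for $1\le i\le M-1$. It also follows that the angle between the lines of $y_{i+1}$ and $y_M$ is $\preceq r^{3^{i-1}}$ for $1\le i\le M-2$. Restricting the direction to an arc multiplies the bound \eqref{e:point} by the length of that arc. Since $p_1\le r$, the measure of these tuples is $\preceq r^s$, where
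\[s=1+\sum_{i=1}^{M-1}3^{i-1}+\sum_{i=1}^{M-2}3^{i-1}=2\cdot3^{M-2}=\Gamma_1.\]
This completes the proof of Theorem~\ref{t:up}.\qed

\section{Proof of Theorem~\ref{t:low}}\label{s:low}

Let $U$ be as in Definition~\ref{d:a}, let $r$ be small, and put $b=\lceil\log^2(1/r)\rceil$ and $\theta=(d+a)/(d-1)$.

A \emph{$(u,\ell)$-slab} is a box $D+[0,r]u$, where $D$ is a $(d-1)$-dimensional cube of side $\ell$ orthogonal to the unit vector $u$. Its \emph{faces} are $D$ and $D+ru$. Its \emph{subslabs} are obtained by replacing $D$ with a dyadic subcube. A tessellation \emph{splits} a slab if no cell meets both faces. This property passes to subslabs and to later times.

\begin{lemma}\label{l:force}
Let $u\in U$, and let $\ell,L$ be powers of two with $1\le\ell\le L\le r^{-c}$ and $L/r\ge b^3(\ell/r)^\theta$. Fix a $(u,L)$-slab. Except with negligible probability, uniformly in these choices, $\cP_1$ splits one of its subslabs of side $\ell$.
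\end{lemma}

\begin{proof}
Let $q$ be a power of two in $[c_0b,2c_0b]$, with $c_0$ large, and put $t=1/(q\ell)$. Divide the slab into $J=(L/(q\ell))^{d-1}$ subslabs of side $q\ell$, called blocks. By Lemma~\ref{l:cells}, except with negligible probability, each block meets at most $b$ cells of $\cP_t$, all of diameter at most $bq\ell$. Condition on such a history. A cut meeting a block increases the number of cells meeting it, so each block meets at most $b$ cuts.

Almost surely, no cut lies in the hyperplane of a face. Each cut thus meets that hyperplane within a $(d-2)$-flat, and touches the faces of $O(q^{d-2})$ of a block's $q^{d-1}$ subslabs of side $\ell$. By the choice of $q$, every block has such a subslab with both faces untouched. Each of these faces is interior to a cell. If the two cells differ for some block, we are done.

Otherwise, by convexity, each chosen subslab is interior to a cell. One cell meets $O(b^{d-1})$ blocks, so we can keep $\gtrsim J/b^{d-1}$ subslabs that lie in distinct cells. These evolve independently after time $t$.

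For each of them, the hyperplanes strictly separating its faces have measure
\[\gtrsim r\,\phi\big(B(u,r/(8\sqrt d\,\ell))\big)\gtrsim r(r/\ell)^a,\]
while the hyperplanes meeting it have measure $O(\ell)$. So with probability $\gtrsim(r/\ell)^{1+a}$, the first cut to meet it arrives by time $t+1/(2\ell)\le1$ and separates its faces. The probability that this happens for none of them is at most
\[\exp\big(-c'\,b^{-2(d-1)}(L/\ell)^{d-1}(r/\ell)^{1+a}\big)\le\exp(-c'b^{d-1}),\]
which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Put $h=M-d$. Let $\ell_0$ be the least power of two with $\ell_0\ge2b$, and let $\ell_{i+1}$ be the least power of two with $\ell_{i+1}/r\ge b^3(\ell_i/r)^\theta$. Then $L=\ell_h$ satisfies
\begin{equation}\label{e:L}
L/r\preceq r^{-\theta^h}=r^{-\Gamma_a/d}.
\end{equation}
Let $c_1=\sqrt d+3$ and $\mathbb B=B(0,c_1L)$. Choose a maximal $r/(8c_1L)$-separated subset of $U$. For each $u$ in it, fix a cube $D_u\subset u^\perp$ of side $L$ centered at $0$. Let $\mathcal S$ be the family of slabs $D_u+[s,s+r]u$ with $s\in(r/4)\mathbb Z$ and $|s|\le2L$. These slabs lie in $\mathbb B$. Their number, and the number of their subslabs of side at least $1$, is polynomial in $1/r$.

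We specify one event for each tessellation.

\emph{The first tessellation splits a slab of $\mathcal S$.} With probability at least $(1-e^{-1})\phi(U)/c_1$, the first cut to meet $\mathbb B$ arrives by time $1$ and has equation $\langle z,v\rangle=s_0$, with $v\in U$ and $|s_0|\le L$. This cut crosses all of $\mathbb B$. Choose $u$ in the net with $|\langle z,u-v\rangle|\le r/8$ on $\mathbb B$, and choose $s$ with $s_0-s\in[r/4,r/2]$. The cut strictly separates the faces of the corresponding slab.

\emph{For $1\le i\le h$, every subslab of side $\ell_{h-i+1}$ of a member of $\mathcal S$ contains one of side $\ell_{h-i}$ that is split by tessellation $i+1$.} By Lemma~\ref{l:force} and a union bound, this fails with negligible probability.

\emph{In each of the last $d-1$ tessellations, every unit ball centered in $\mathbb B$ meets at most $b$ cells, all of diameter at most $b$.} This also fails with negligible probability, by Lemma~\ref{l:cells} applied to balls of radius $\sqrt d+1$ around lattice points.

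Each event concerns a single marginal. Under \emph{any} coupling, they therefore hold together with probability $\gtrsim1$. Suppose that they do. Passing to subslabs $h$ times, we find a $(u,\ell_0)$-slab that is split by all of the first $h+1$ tessellations.

Let $D'$ be the concentric cube of side $3b/2$ in the middle hyperplane of this slab. Lebesgue's covering theorem \cite{HW} says that if finitely many open sets cover a $(d-1)$-cube, and none meets two opposite facets, then some point lies in $d$ of them. The cell interiors of the last $d-1$ tessellations that meet $D'$ have diameter at most $b$, and no point lies in $d$ of them. So they do not cover $D'$. Choose $p\in D'$ that is interior to no cell of these $d-1$ tessellations.

These tessellations divide $V=B(p-2ru,r)$ into at most $b^{d-1}$ pieces. By Cauchy--Schwarz, the pairs $(x,z)\in V^2$ that are interior to a common cell in each of them have Lebesgue measure $\gtrsim r^{2d}/b^{d-1}$. For such a pair, put $x'=2p-z$, so that $|x-x'|<6r$.

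No cell of any of the $M$ tessellations contains both $x$ and $x'$. In the last $d-1$, such a cell would have $z$ as an interior point, and hence also the midpoint $p$ of $z$ and $x'$. In the first $h+1$, it would contain the segment $[x,x']$, which crosses both faces of the slab.

We have shown that
\[\iint_{|x|\le c_1L+1,\ |x-x'|<6r}\Prob\big[x'\notin Z_x^{[M]}\big]\,dx\,dx'\succeq r^{2d}.\]
The domain has measure $O(L^dr^d)$. By \eqref{e:L}, some pair in it has probability $\succeq(r/L)^d\succeq r^{\Gamma_a}$, and $|x|\preceq r^{1-\Gamma_a/d}$. Replacing $r$ by $r/6$ and taking $r_0$ small finishes the proof.
\end{proof}

\section{Lemma about Poisson Thinning}

We use two standard facts about marked point processes \cite{Br}. The intensity with respect to a smaller filtration is the conditional expectation of the intensity with respect to a larger one. A process with deterministic intensity is Poisson (Watanabe's theorem).

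\begin{lemma}\label{l:thin}
Let $\xi,\eta$ be independent Poisson processes on Borel spaces, with finite intensity measures $\alpha,\alpha'$. Let $G$ be a measurable set of pairs such that, for all $y$ and $y'$,
\[\alpha\{z:(z,y')\in G\}\le1,\qquad\alpha'\{z':(y,z')\in G\}\le\varepsilon<\tfrac13.\]
Using extra randomness, one can construct a Poisson process $\xi'\subseteq\xi$ of intensity $(1-3\varepsilon)\alpha$ with $(\xi'\times\eta)\cap G=\varnothing$.
\end{lemma}

\begin{proof}
Give the points of $\xi$ independent uniform labels $\tau\in[0,1]$, viewed as times. Let $O(\eta)$ be the set of $y$ with $(y,y')\in G$ for some $y'\in\eta$, and put $\zeta=\xi\setminus O(\eta)$. Given $\eta$, the process $\zeta$ is Poisson with intensity $\mathbf 1_{y\notin O(\eta)}\,\alpha(dy)\,d\tau$.

Fix the points $\zeta_{<\tau}$ with labels below $\tau$. By Bayes' formula, the conditional law of $\eta$ has a density with respect to its original law that is proportional to
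\[g(\eta)=e^{\tau\alpha(O(\eta))}\,\mathbf 1_{\zeta_{<\tau}\cap O(\eta)=\varnothing}.\]
Adding a point to $\eta$ enlarges $O(\eta)$ by a set of measure at most $1$, so $g(\eta+\delta_{y'})\le e\,g(\eta)$. Put $G_y=\{y':(y,y')\in G\}$. With expectations under the original law of $\eta$, the Mecke formula gives
\[\Prob[y\in O(\eta)\mid\zeta_{<\tau}]\le\frac{\E[\eta(G_y)g(\eta)]}{\E[g(\eta)]}=\int_{G_y}\frac{\E[g(\eta+\delta_{y'})]}{\E[g(\eta)]}\,\alpha'(dy')\le3\varepsilon.\]
In its own filtration, $\zeta$ therefore has intensity $q_\tau(y)\,\alpha(dy)\,d\tau$, where $q_\tau(y)=\Prob[y\notin O(\eta)\mid\zeta_{<\tau}]\ge1-3\varepsilon$.

Using fresh coins, keep each point $(y,\tau)$ of $\zeta$ with probability $(1-3\varepsilon)/q_\tau(y)$. The retained process has the deterministic intensity $(1-3\varepsilon)\,\alpha(dy)\,d\tau$, so it is Poisson. Dropping the labels gives $\xi'$.
\end{proof}

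The formula for $q_\tau$ is measurable in any parameter on which $G$ depends measurably. This justifies the conditional use of the lemma in Section~\ref{s:up}.

\section{Lemma about STIT Cells}

Estimates of the following kind are standard. We prove the version we need.

\begin{lemma}\label{l:cells}
Let $Q$ be compact and convex with $\diam Q\le c_0/t$, and let $b\ge1$. With probability at least $1-c'e^{-cb}$, the set $Q$ meets at most $b$ cells of $\cP_t$, each of diameter at most $b/t$. The constants depend only on $c_0$, $d$ and $\phi$.
\end{lemma}

\begin{proof}
By scaling, take $t=1$. A cell yields two cells meeting $Q$ at rate at most $\Lambda[Q]\le c_0$. The number of cells meeting $Q$ is thus dominated by a Yule process of rate $c_0$ at time $1$, which has a geometric law.

Let $Q'$ be a unit cube at distance $s$ from $Q$. The hyperplanes strictly separating $Q$ from $Q'$ have measure at least $cs-c'$, because they include those that meet a fixed segment joining the two sets and miss both sets. In a window containing $Q\cup Q'$, count the cells that meet both. The count starts at $1$. Each such cell raises it at rate at most $c_0$, and lowers it at rate at least $cs-c'$, through a separating cut. Its expectation at time $1$ is therefore $O(e^{-cs})$.

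A cell of diameter greater than $b$ that meets $Q$ also meets a unit lattice cube at distance at least $b/2-O(1)$ from $Q$. Summing over these cubes completes the proof.
\end{proof}

\end{document}
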